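# Exact and incrementally stable NARX models of contracting observable plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear AutoRegressive eXogenous (NARX) models are often trained under a constraint that makes them Incrementally Input-to-State Stable (δISS). This raises the question of how many lags a δISS model needs in order to reproduce a stable plant. We consider smooth plants with $m$ inputs and $p$ outputs that evolve on compact convex sets, are contracting in a fixed norm, and are uniformly observable from $N$ samples. Every such plant is shown to have an exact, time-invariant, Lipschitz NARX model that is globally exponentially δISS and has at most $c(1+m/p)N$ lags. The constant $c$ is large but absolute, so the horizon does not depend on the settling time, nonlinearity or conditioning of the plant. As a consequence, δISS neural NARX models with this one horizon simulate the plant to any accuracy for all time. Under the same assumptions, $N$ lags always suffice for stability near the plant trajectories, but not always for global stability.

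## 1. Introduction

A NARX model predicts the next output of a plant from a finite window of past inputs and outputs. Its state is measured, so it can be used for control without an observer. When the regression function is a feed-forward network, one speaks of a Neural NARX (NNARX). For simulation and predictive control, the model should forget its initialization and respond moderately to changes of the input. These two requirements are expressed by δISS.

Bonassi et al. (2021) proved that an NNARX with horizon $L$ is δISS if a product of weight norms, which bounds the Lipschitz constant of the regression function in the stored data, is below $1/\sqrt L$. D'Amico et al. (2022) gave a less conservative test for shallow networks. Goujon (2026) showed that, in approximation by deep ReLU networks, norm products lose nothing against the Lipschitz constant. These results do not say whether a given stable plant has a stable model of reasonable horizon. The question is delicate because the plant fixes the regression function only on the windows that it can produce, which generally form a thin set. Stability also depends on all the other windows.

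Two kinds of answers are available. Under observability assumptions, exact models with a short horizon exist (Leontaritis and Billings, 1985; Levin and Narendra, 1995; Strässer et al., 2026), but they come with no stability guarantee away from the plant data. For autonomous systems, Berry and Das (2023) use retractions onto the data to bound the local instability that a model adds. Alternatively, one can drop the output feedback and use past inputs only (Boyd and Chua, 1985; Miller and Hardt, 2019; Hanson and Raginsky, 2019). Such models are stable but inexact. For accuracy $\Delta$ and contraction factor $\rho$, their horizon grows like $\log(1/\Delta)/(1-\rho)$.

We show that exactness and global stability can be obtained together, with a horizon that depends on neither $\Delta$ nor $\rho$. The plant is assumed to be smooth, to evolve on compact convex sets, to be contracting in a fixed norm, and to be uniformly observable from $N$ samples. Then:

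- $N$ lags give an exact model that is exponentially stable near every plant trajectory (Theorem 1).
- At most $c(1+m/p)N$ lags give an exact model that is globally exponentially δISS, with $c$ an absolute constant (Theorem 2, the main result).
- With the same horizon, δISS NNARXs reach any simulation accuracy, uniformly in time (Theorem 3).

Examples show that $N$ lags can be too few for global stability, and that the weight condition of Bonassi et al. (2021) can require $1/(1-\rho)$ lags for a second-order linear plant with poles at $\rho$. To the best of our knowledge, no horizon bound for globally stable models in terms of $N$, $m$ and $p$ alone was previously available. Theorems 2 and 3 are existence results, and their constants have not been optimized.

The proof borrows the weight matrix $\mathrm{diag}(I,2I,\dots,NI)$ from Bonassi et al. (2021) and a general-position argument from Sauer et al. (1991). The idea of extracting sparse time markers from a signal comes from symbolic dynamics (Krieger, 1982).

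### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|z\|_P^2=z^\top Pz$. We write $t_+=\max(t,0)$ and $\langle t\rangle=\min(t_+,1)$. Time intervals consist of integers. The letter $C$ denotes constants that may change from line to line. Up to the end of Section 3.5 they depend only on the plant and on $N$, and not on the design parameters being chosen.

## 2. Plants and NARX models

The plant is
$$x_{k+1}=F(x_k,u_k),\qquad y_k=h(x_k)\in\mathbb R^p, \tag{1}$$
with $F$ and $h$ of class $C^\infty$. The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact and convex, and $F(X\times U)\subset X$. A *plant trajectory* is a solution of (1) with states in $X$ and inputs in $U$.

**Assumption 1 (contraction).** For some norm $|\cdot|$ on $\mathbb R^n$, the induced norm of $\partial_xF$ is smaller than $1$ on $X\times U$.

**Assumption 2 (uniform observability).** For all $u_0,\dots,u_{N-2}\in U$, the map $x_0\mapsto(y_0,\dots,y_{N-1})$ is injective on $X$ and has rank $n$ at every point of $X$.

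Assumption 2 is the one under which Strässer et al. (2026) obtain an exact model. It implies $n\le pN$.

Let $X'$ be the sum of $X$ and a small closed $|\cdot|$-ball. By compactness, both assumptions hold on a neighborhood of $X'$, with a contraction factor $\rho\in(0,1)$. The set $X'$ is convex and invariant. If two sequences in $X'$ satisfy the state equation, one exactly and the other up to an error $\Delta$ per step, then
$$|x_k-\hat x_k|\le C(\rho^k+\Delta),\qquad k\ge0. \tag{2}$$
The same bound covers a change of size $\Delta$ in the input.

Each input in $U^{\mathbb Z}$ has a unique bi-infinite solution in $X'$, called its *steady state*. It lies in $X$ and depends continuously on the input in the product topology. After translations, $0\in U$ and the zero input has steady-state output $0$.

A NARX model with horizon $L$ is a recursion
$$y_{k+1}=g(y_k,\dots,y_{k-L+1},u_k,\dots,u_{k-L}), \tag{3}$$
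with state $s_k=(y_{k-L+1},u_{k-L},\dots,y_k,u_{k-1})\in\mathbb R^{(m+p)L}$.

**Definition 1 (exactness).** Model (3) is *exact* if (3) holds whenever the inputs lie in $U$ and $y_{k-L+1},\dots,y_{k+1}$ are the outputs of a plant trajectory driven by them.

Thus an exact model reproduces the transients of the plant as well as its steady states.

**Definition 2 (exponential δISS).** Model (3) is *exponentially δISS* if there are $C$ and $\lambda<1$ such that
$$\|s_k-\hat s_k\|\le C\lambda^k\|s_0-\hat s_0\|+C\sup_j\|u_j-\hat u_j\|,\qquad k\ge 0,$$
for all initial states in $\mathbb R^{(m+p)L}$ and all input sequences in $\mathbb R^m$.

## 3. Stability properties

Assumptions 1 and 2 are in force throughout this section. We fix
$$r=\lfloor12(1+m/p)\rfloor+2,\qquad \ell=500\,rN,\qquad L=30\,\ell .$$

The model is built around a recursion that we call the *core*. The core locks onto the plant if its corrections are paused for $N+1$ steps, or if it receives a good guess of the steady-state output for a long time. A time-invariant NARX has neither a clock to schedule the pause nor such a guess.

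To obtain one or the other, we attenuate the input of the core and add an offset to its output. Both operations are governed by a scalar *level*, and only a few well-separated levels can explain the same data. If these levels change, the change serves as a clock. If they do not, they supply the guess. Once the core is locked, the level returns to zero.

### 3.1 Local stability

Fix an input sequence in $U$. For a state $\xi$ at time $k-N+1$, let $Y_k(\xi)\in\mathbb R^{pN}$ collect the outputs at times $k-N+1,\dots,k$, and let $H_k(\xi)$ be the output at time $k+1$. Put $F_k=F(\cdot,u_{k-N})$. Let $S(z,v)$ delete the oldest block of $z$ and append $v$. Then
$$Y_k(F_k(\xi))=S\big(Y_{k-1}(\xi),H_{k-1}(\xi)\big). \tag{4}$$

Let $P=\mathrm{diag}(I,2I,\dots,NI)$, with the oldest block weighted least. By the tubular neighborhood theorem, fitting a state to a window in the norm $\|\cdot\|_P$ defines a smooth function of the window and the inputs near $Y_k(X')$. Multiply this function by a smooth cutoff and project its values onto $X'$. The result is an estimator $E_k:\mathbb R^{pN}\to X'$ which is Lipschitz in the window and the inputs, is smooth near $Y_k(X)$, and satisfies $E_k(Y_k(\xi))=\xi$ on $X'$. For $\xi$ near $X$,
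$$DE_k(Y_k(\xi))=J^\dagger:=(J^\top PJ)^{-1}J^\top P,\qquad J=DY_k(\xi).$$
All these maps depend on $k$ only through the inputs.

The core is driven by a signal $v_k\in\mathbb R^p$, a *guess* $\bar v_k\in\mathbb R^p$, and gains $\beta_k,\gamma_k\in[0,1]$. Write $z_k$ and $\bar z_k$ for the windows of the last $N$ values of $v$ and $\bar v$. The core has state $(\zeta_k,\xi_k)\in\mathbb R^{pN}\times X'$ and equations
$$\begin{aligned}
\zeta'_k&=S(\zeta_{k-1},v_k),\\
\xi'_k&=(1-\gamma_k)F_k(\xi_{k-1})+\gamma_kE_k(\zeta'_k),\\
(\zeta_k,\xi_k)&=\beta_k(\zeta'_k,\xi'_k)+(1-\beta_k)\big(\bar z_k,E_k(\bar z_k)\big).
\end{aligned} \tag{5}$$
It is in *free run* if $v_{k+1}=H_k(\xi_k)$ for all $k$.

Consider a plant trajectory with the same input. Denote its output by $v^*_k$, its output window by $z^*_k$, and its state at time $k-N+1$ by $\xi^*_k$. Put
$$W_k=|\xi_k-\xi_k^*|+\Lambda\|\zeta_k-Y_k(\xi_k)\|_P .$$

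**Lemma 1.** There are $\Lambda,\bar W>0$ and $\lambda<1$ such that, in free run and for arbitrary gains, $W_{k-1}\le\bar W$ implies
$$W_k\le\lambda W_{k-1}+C(1-\beta_k)\|\bar z_k-z_k^*\|.$$

*Proof.* Let $e_0=\zeta_{k-1}-Y_{k-1}(\xi_{k-1})$ and $e=S(e_0,0)$. The weights in $P$ give $\|e\|_P\le\sqrt{1-1/N}\,\|e_0\|_P$. By (4), $\zeta'_k=Y_k(F_k(\xi_{k-1}))+e$. Taylor expansion at $F_k(\xi_{k-1})$ yields
$$\begin{aligned}
\xi'_k&=F_k(\xi_{k-1})+\gamma_kJ^\dagger e+O(\|e\|^2),\\
\zeta'_k-Y_k(\xi'_k)&=(I-\gamma_kJJ^\dagger)e+O(\|e\|^2).
\end{aligned}$$
Since $JJ^\dagger$ is a $P$-orthogonal projection, $I-\gamma_kJJ^\dagger$ does not increase $\|\cdot\|_P$. The value of $W_k$ at $(\zeta'_k,\xi'_k)$ is therefore at most
$$\rho|\xi_{k-1}-\xi^*_{k-1}|+\big(C_0+\Lambda\sqrt{1-1/N}\big)\|e_0\|_P+O(W_{k-1}^2),$$
with $C_0$ independent of $\Lambda$. Choose $\Lambda$ so that $C_0/\Lambda+\sqrt{1-1/N}<1$.

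If $\bar z_k=z_k^*$, the last line of (5) multiplies this value by $\beta_k$, up to $O(W_{k-1}^2)$. For small $\bar W$ the quadratic terms are absorbed into $\lambda W_{k-1}$. A general $\bar z_k$ adds the stated error by Lipschitz continuity. ∎

**Theorem 1.** Under Assumptions 1 and 2, the model $v_{k+1}=H_k(E_k(z_k))$ has horizon $N$ and is exact. Uniformly over plant trajectories, if $\|z_j-z_j^*\|$ is small enough, then
$$\|z_k-z^*_k\|\le C\lambda^{k-j}\|z_j-z_j^*\|,\qquad k\ge j.$$

*Proof.* Exactness follows from $E_k\circ Y_k=\mathrm{id}$. The model is the core with $\beta\equiv\gamma\equiv1$, $\zeta_k=z_k$ and $\xi_k=E_k(z_k)$. In this case $W_k$ is bounded above and below by multiples of $\|z_k-z_k^*\|$, and Lemma 1 applies. ∎

### 3.2 Synchronization

The gain $\beta_k$ is now chosen so that the core is reset to the guess when it detects an inconsistency. With $o_k=E_k(z_k)$, set $\beta_k=\langle2-d_k/\varepsilon_0\rangle$, where
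$$\begin{aligned}
d_k={}&|\gamma_k-\gamma_{k-1}|\,|\xi_{k-1}-o_{k-1}|+(1-\gamma_k)|\xi'_k-F_k(\xi_{k-1})|\\
&+\gamma_k\big(|o_k-F_k(o_{k-1})|+\|z_k-Y_k(o_k)\|\big).
\end{aligned} \tag{6}$$

Call $\gamma$ *admissible* if every $2\ell$ consecutive times contain $N+1$ consecutive times at which $\gamma=1$. An admissible gain gives the core finite memory. Indeed, if $\gamma=1$ on $[j,j+N]$, then $\beta_{j+1},\dots,\beta_{j+N}$ do not involve the state of the core. After $N$ shifts no block of $\zeta_j$ remains, so $(\zeta_{j+N},\xi_{j+N})$ does not depend on $(\zeta_j,\xi_j)$. Hence, for bi-infinite driving signals, (5)–(6) have a unique solution. Its value at time $k$ is obtained by starting from any fixed state at time $k-2\ell$.

**Lemma 2.** There are $\varepsilon_0,\eta>0$ and $T$ with the following property. Consider a bi-infinite free run with admissible $\gamma$, and let $v^*$ be the steady-state output for its input. Then $v_k-v_k^*\to0$ as $k\to+\infty$, provided that either

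- (a) $\gamma_k=0$ at $N+1$ consecutive times, or
- (b) $\|\bar v_k-v_k^*\|\le\eta$ at $T+N$ consecutive times.

*Proof.* (a) Let $\gamma=0$ on $[0,N]$. For $1\le k\le N$ we have $d_k=0$, $\beta_k=1$ and $\xi_k=F_k(\xi_{k-1})$. By (4), $\zeta_N=z_N=Y_N(\xi_N)$. Whenever this identity holds at time $k$, it gives $o_k=\xi_k$ and $o_{k+1}=\xi'_{k+1}=F_{k+1}(\xi_k)$. Then $d_{k+1}=0$, and the identity holds at time $k+1$. Thus $v$ is eventually the output of a solution in $X'$, and (2) applies.

(b) Shift time so that $\|\bar z_k-z^*_k\|\le C\eta$ on $[0,T]$, where $T\ge8\ell$ is a multiple of $4$. We first show that
$$W_k\le C(\varepsilon_0+\eta+\rho^{T/4})\quad\text{for some }k\in[1,T/2]. \tag{7}$$
This is immediate if $\beta_k=0$ at such a time. Otherwise $d_k<2\varepsilon_0$ on $[1,T/2]$. Put
$$V_k=(1-\gamma_k)|\xi_k-\xi_k^*|+\gamma_k|o_k-\xi_k^*|.$$
Convexity of the norm gives $|\xi_k-\xi^*_k|\le|\xi'_k-\xi^*_k|+C\eta$. By contraction,
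$$\begin{aligned}
V_k\le{}&\rho\big[(1-\gamma_k)|\xi_{k-1}-\xi^*_{k-1}|+\gamma_k|o_{k-1}-\xi^*_{k-1}|\big]\\
&+(1-\gamma_k)|\xi'_k-F_k(\xi_{k-1})|+\gamma_k|o_k-F_k(o_{k-1})|+C\eta .
\end{aligned}$$
The bracket exceeds $V_{k-1}$ by at most the first term of (6). Hence $V_k\le\rho V_{k-1}+d_k+C\eta$.

Choose $k\in[T/4,T/2]$ with $\gamma_k=1$. Then $|o_k-\xi_k^*|=V_k$ obeys the bound in (7). So does $\|z_k-z_k^*\|$, because $d_k<2\varepsilon_0$. Each block of $\zeta'_k$ is a convex combination of $v_j$ and $\bar v_j$ for the corresponding time $j$. The same bound therefore holds for $\zeta'_k-z_k^*$, for $\xi'_k-\xi^*_k$, and for $W_k$. This proves (7).

Fix $\varepsilon_0$ so that its contribution to (7) is at most $\bar W/2$. For small $\eta$ and large $T$, Lemma 1 keeps $W\le\bar W$ from the time in (7) up to $T$. It also gives
$$W_j\le\alpha:=C(\eta+\lambda^{T/4}),\qquad j\in[T-N,T].$$

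Suppose now that $W_j\le\alpha$ on $[k-N-1,k-1]$. In free run, $v_{k-N},\dots,v_k$ are then within $C\alpha$ of their starred values. The same holds for every state and window in (6), so $d_k\le C\alpha$. Choose $\eta$ and $T$ so that this is at most $\varepsilon_0$ and $\alpha\le\bar W$. Then $\beta_k=1$, and $W_k\le\lambda W_{k-1}$ whatever the guess. Induction from $k=T+1$ gives $W_k\to0$. ∎

### 3.3 Levels

Let $R\ge20$. Choose $B>\max_{X'}\|h\|+3R/2$ with $U\subset[-B,B]^m$. A *data sequence* is any sequence
$$\omega_k=(u_k,y_k)\in U\times[-B,B]^p.$$
Put $Z_k=(\omega_{k-9N},\dots,\omega_{k-1})$. A *level* is a number $a\in[0,R]$. It acts through an input attenuation $\theta(a)=(1-4a/R)_+$ and an output offset $w(a,Z_k)$.

**Definition 3 (fit).** A level $a$ *$\varepsilon$-fits* the data on an interval if some plant trajectory with input $\theta(a)u$ satisfies $\|y_j-w(a,Z_j)-h(x_j)\|\le\varepsilon$ throughout that interval.

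**Lemma 3.** For every sufficiently large $R$, there is a polynomial map $w$ with $w(0,Z)=0$ and the following two properties.

1. For all levels and data,
$$\tfrac12|a-a'|\le\|w(a,Z)-w(a',Z)\|\le\tfrac32|a-a'|. \tag{8}$$
2. For every $\delta>0$ there is $\varepsilon_1(\delta)>0$ such that no $r$ levels at mutual distance at least $\delta$ can all $\varepsilon_1(\delta)$-fit the same data on the same $10N$ consecutive times.

*Proof.* Take $w(a,Z)=a(\nu+\varphi(a,Z))$, where $\nu$ is a unit vector and $\varphi$ is a polynomial map of degree at most $3Nr$. Property (8) holds when the coefficients of $\varphi$ are small. By compactness, it remains to exclude $r$ distinct levels that fit exactly on $[1,10N]$. There are two cases.

*Case 1: the $Z_j$ are pairwise distinct at $3N$ consecutive times of the interval.* Retain $r-1$ positive levels $a_i$. At these times, their fits impose the $3Np(r-1)$ scalar equations
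$$w(a_i,Z_j)=y_j-h(x^i_j).$$
The equations are affine in the coefficients of $\varphi$. Their linear part is surjective by polynomial interpolation, because the points $(a_i,Z_j)$ are distinct and $a_i>0$.

The equations depend in a locally Lipschitz way on the data, the levels and the initial states. Since $n+1\le2pN$, the number of these parameters is
$$12N(m+p)+(r-1)(n+1)<3Np(r-1).$$
Locally in the parameters, we can solve for $3Np(r-1)$ coefficients in terms of the parameters and the other coefficients. The coefficient vectors for which Case 1 can occur are thus covered by countably many Lipschitz images of sets of lower dimension. They form a null set, and we choose a small $\varphi$ outside it.

*Case 2: any $3N$ consecutive times of the interval contain $i<j$ with $Z_i=Z_j$.* For each $t\in[1,7N+1]$, apply this to $[t,t+3N-1]$. It follows that $\omega$ has a period smaller than $3N$ on $[t-6N,t]$.

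These periods merge, as in Fine and Wilf (1965). If $\omega$ has period $q<3N$ on $[1-6N,t]$ and period $q'<3N$ on $[t+1-6N,t+1]$, then
$$\omega_{t+1}=\omega_{t+1-q'}=\omega_{t+1-q'-q}=\omega_{t+1-q}.$$
So one period $q<3N$ holds on $[1-6N,7N+1]$. In particular, $(Z_j,\omega_j)=(Z_{j+q},\omega_{j+q})$ for $j\in[3N+1,4N]$. By Assumption 2, every exactly fitting trajectory has $x_{3N+1}=x_{3N+1+q}$.

Two such trajectories, with levels $a\ne a'$, satisfy
$$|x_{j+1}-x'_{j+1}|\le\rho|x_j-x'_j|+C|a-a'|/R.$$
Iterating over one period gives $|x_{3N+1}-x'_{3N+1}|\le C|a-a'|/R$. By (8), however, $\|h(x_{3N+1})-h(x'_{3N+1})\|\ge|a-a'|/2$. This is impossible for large $R$. ∎

### 3.4 Markers

The next lemma converts the rise of a scalar signal into sparse clock ticks. Its memory does not depend on the resolution $\kappa$.

**Lemma 4.** For every $\kappa>0$ there is a Lipschitz function $\tau:\mathbb R^{2\ell+1}\to[0,1]$, vanishing on constant vectors, with the following properties. Let $(b_k)_{k\in\mathbb Z}$ be bounded and monotone on every interval $[k,k+3\ell]$, and put $\tau_k(b)=\tau(b_{k-2\ell},\dots,b_k)$.

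1. Among any $\ell-2$ consecutive times, at most $72$ have $\tau_k(b)>0$.
2. If $\tau_k(b)<1$ for all $k$, then $b_k-b_{k-1}<2\kappa$ for all $k$.

*Proof.* Rescale so that $\kappa=1$. For $j\in\mathbb Z$ put $\chi^j_k=\langle b_k-j\rangle$ and $\Sigma^j_k=\sum_{i=0}^{2\ell-1}\chi^j_{k-i}$. Define
$$\tau_k(b)=\max_j\min\Big\{\big\langle2-|\Sigma_k^j-\ell|\big\rangle,\ \big\langle2(\chi^j_k-\chi^j_{k-2\ell})-1\big\rangle,\ \big\langle b_{k-2\ell}-j+4\big\rangle\Big\}.$$
This function is Lipschitz and vanishes on constants. Call $(j,k)$ *active* if the minimum is positive. For an active pair,
$$|\Sigma^j_k-\ell|<2,\qquad \Sigma^j_k-\Sigma^j_{k-1}>\tfrac12,\qquad j-4<b_{k-2\ell}<j+\tfrac12 .$$

(1) Let $(j,k)$ be an earliest active pair in the interval. Since $b_k>b_{k-2\ell}$, the sequence $b$ is nondecreasing on $[k-2\ell,k+\ell]$. Let $(j',k')$ be active, with $0\le k'-k\le\ell-3$. If $b_{k'-2\ell}\ge j+1$, then at least $\ell+4$ terms of $\Sigma_k^j$ equal $1$, which is impossible. Hence $j-4<b_{k'-2\ell}<j+1$, and so $|j'-j|\le4$.

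For each of these nine indices, $\Sigma^{j'}$ is nondecreasing on $[k,k+\ell]$. At each active time it rises by more than $1/2$ and lies in $(\ell-2,\ell+2)$. Each index is therefore active at most eight times.

(2) Suppose that $b_t-b_{t-1}\ge2$. By monotonicity, $b_t-b_{t-\ell}\ge2$. Replace $t$ by $t-\ell$ for as long as the latter inequality persists. This stops because $b$ is bounded, and we obtain
$$b_t-b_{t-\ell}\ge2,\qquad b_{t-\ell}-b_{t-2\ell}<2.$$
The sequence is nondecreasing on $[t-2\ell,t+\ell]$. For $j=\lceil b_{t-\ell}\rceil$, we have $\chi^j=0$ on $[t-2\ell,t-\ell]$ and $\chi^j=1$ on $[t,t+\ell]$. Thus $\Sigma^j_t\le\ell\le\Sigma^j_{t+\ell}$.

The steps of $\Sigma^j$ are at most $1$, so $|\Sigma_k^j-\ell|\le1$ for some $k\in[t,t+\ell]$. At this time $\chi^j_k-\chi^j_{k-2\ell}=1$ and $b_{k-2\ell}>j-3$. Hence $\tau_k(b)=1$. ∎

### 3.5 Construction of the model

Let $0<\delta\le1$ and $\kappa>0$, and define $\varepsilon$ by $(2r+1)\varepsilon=\min\{\delta,\varepsilon_1(\delta)\}$. The following signals are defined for every bi-infinite data sequence.

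**Scores.** Let $D_k(a)$ be the least tolerance with which $a$ fits on $[k-10\ell,k]$. For $1\le i\le2r$ put
$$\sigma^i_k=\min\Big\{R,\ \min_{a\in[0,R]}\big[a+R\,(D_k(a)/\varepsilon-i)_+\big]\Big\}.$$
This is a continuous substitute for the lowest level that $i\varepsilon$-fits. Set $b^i=\mathcal M\sigma^i$, where
$$(\mathcal M\sigma)_k=\max_{0\le j\le3\ell}\ \min_{0\le l\le6\ell}\sigma_{k-j-l}.$$

The filter $\mathcal M$ preserves order, returns one of $\sigma_{k-9\ell},\dots,\sigma_k$, and satisfies $(\mathcal M\sigma)_{k+3\ell}\le\sigma_k$. For any threshold, the times at which $\mathcal M\sigma$ exceeds it come in runs of at least $3\ell+1$, and so do the remaining times. Hence each $b^i$ is monotone on every interval $[k,k+3\ell]$.

For $1\le i\le 2r+1$, let $\mu^i$ be the result of applying $\mathcal M$ to the sequence $\min(\{R\}\cup\{a:D_k(a)\le i\varepsilon\})$. These signals are used only in the analysis. The definitions give
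$$\mu^{i+1}_k\le b^i_k\le\mu_k^i, \tag{9}$$
and
$$\mu^i_k<R\ \Longrightarrow\ \mu^i_k\ \text{ is a level that }(2r+1)\varepsilon\text{-fits on }[k-10\ell,k-9\ell]. \tag{10}$$

**Guess.** For $1\le j\le r$ put $\pi^j_k=(2\delta-b_k^{2j-1}+b_k^{2j})_+$, and set
$$\bar v_k=\Big\langle4-\frac{5b^1_k}{R}\Big\rangle\,\frac{\sum_j\pi^j_k\,\big(y_k-w(b_k^{2j},Z_k)\big)}{\sum_j\pi^j_k}. \tag{11}$$
The denominator is at least $\delta$. Otherwise (9) would give $\mu_k^{2j-1}-\mu_k^{2j+1}>\delta$ for all $j$. By (10), the $r$ levels $\mu^3_k,\mu_k^5,\dots,\mu_k^{2r+1}$ would then contradict Lemma 3.

**Gain.** Put $t_k=\max_i\tau_k(b^i)$ and
$$\gamma_k^0=1-\Big(2\max_{0\le j\le\ell}t_{k-j}-1\Big)_+(1-2t_k)_+,\qquad\gamma_k=\max_{0\le j\le N}\gamma^0_{k-j}.$$
If $\gamma^0_k<1$, then some $j\in[k-\ell,k]$ has $t_j>1/2$, and hence $\gamma^0_j=1$. Therefore $\gamma$ is admissible.

**Level and output.** Put
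$$a_k=\tfrac12\min_{1\le j\le10\ell+1}\sigma^1_{k-j},\qquad\tilde u_k=\theta(a_k)u_k,\qquad v_k=y_k-w(a_k,Z_k). \tag{12}$$
Run the core (5)–(6) with the input $\tilde u$ and the signals $v,\bar v,\gamma$. The model is
$$y_{k+1}=H_k(\xi_k)+w(a_{k+1},Z_{k+1}). \tag{13}$$

The signals $\sigma^i$, $b^i$, $t$ and $\gamma$ look back at most $11\ell$, $20\ell$, $22\ell$ and $24\ell$ steps, respectively. The signals $a,\tilde u,v,\bar v$ look back at most $22\ell$ steps, and the core adds at most $3\ell$. All operations are time-invariant and Lipschitz. Hence the right-hand side of (13) is a Lipschitz function $g$ of the form (3) with $L=30\ell$. It has no hidden state, since every signal is recomputed from the window.

The values of $g$ lie in $[-B,B]^p$. We extend $g$ to all arguments by clipping each coordinate to $[-B,B]$ and then projecting the inputs onto $U$.

**Lemma 5.** The parameters $R,\delta,\kappa$ can be chosen so that every bi-infinite data sequence satisfying (13) has $v_k-v^*_k\to0$ as $k\to+\infty$, where $v^*$ is the steady-state output for $\tilde u$.

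*Proof.* By (12) and (13), the core is in free run and $v_k\in h(X')$. We verify one of the two conditions of Lemma 2.

Suppose that $t_{k_0}=1$ for some $k_0$. Among the next $\ell-2$ times, at most $144r$ have $t_k>0$. Since $\ell-2\ge(144r+1)(2N+1)$, there are $2N+1$ consecutive ones with $t_k=0$. At these times $\gamma^0=0$, so condition (a) holds.

Otherwise, by Lemma 4, each $b^i$ rises by less than $2\kappa$ per step. Let $T_1$ be an even integer, to be chosen below, and take $\kappa=\delta/(16rT_1)$. Over $MT_1$ steps, the total variations of the $2r$ signals sum to at most
$$2r(R+4\kappa MT_1)=2rR+M\delta/2.$$
Taking $M$ large, we find an interval of length $T_1$ on which every $b^i$ varies by at most $\delta$. Shift it to $[0,T_1]$, and fix $k\in[T_1/2,T_1-9\ell]$. We bound the two contributions to the error of (11).

*The fitted terms.* Suppose that $b_k^1<0.8R$ and $\pi_k^j>0$, and put $a'=b_k^{2j}\le b^1_k$. For every $l\in[0,T_1]$, (9) gives
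$$a'-\delta\le b_l^{2j}\le\mu_l^{2j}\le b_l^{2j-1}\le a'+3\delta<R.$$
By (10), (8) and (2), the fixed level $a'$ therefore $C\delta$-fits on every interval $[l-10\ell,l-9\ell]$. Put $v'_l=y_l-w(a',Z_l)$. Any $N+1$ consecutive values of $v'$ in $[0,k]$ are then within $C\delta$ of a plant output for the input $\theta(a')u$.

Apply the Lipschitz estimator for this input to the windows of $v'$. The estimates satisfy the state equation, and reproduce the windows, up to $C\delta$. By (2), $v'_k$ is within $C(\delta+\rho^k)$ of the steady-state output for $\theta(a')u$.

Moreover, (8) gives $|a_l-a'|\le2\|v_l-v'_l\|\le C$ on $[0,k]$. The inputs $\tilde u$ and $\theta(a')u$ thus differ there by at most $C/R$. Using (2) again,
$$\|y_k-w(b^{2j}_k,Z_k)-v_k^*\|\le C(\delta+1/R+\rho^k).$$

*The prefactor.* Suppose that $b^1_k>0.6R$. Then $b^1\ge R/2$ on $[0,T_1]$, so $\sigma^1\ge R/2$ on $[0,T_1-3\ell]$. Hence $a_l\ge R/4$ and $\tilde u_l=0$ for $10\ell<l\le k$. It follows that $\|v_k^*\|\le C\rho^k$.

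The prefactor in (11) is positive only if $b_k^1<0.8R$, and is below $1$ only if $b^1_k>0.6R$. The two bounds therefore give, in all cases,
$$\|\bar v_k-v_k^*\|\le C(\delta+1/R+\rho^{T_1/2}).$$
Here $C$ is independent of $R,w,\delta,\varepsilon,T_1$ and $\kappa$. Choose $R$ large, then $w$ by Lemma 3, then $\delta$ small and $T_1\ge2(T+N+9\ell)$ large, so that the right-hand side is at most $\eta$. Condition (b) holds. ∎

### 3.6 Incremental Input-to-State Stability

The design parameters are now fixed, and constants may depend on them.

**Theorem 2.** Under Assumptions 1 and 2, the plant (1) has an exact and exponentially δISS model (3), with $g$ bounded and globally Lipschitz, whose horizon satisfies
$$L\le c\,(1+m/p)\,N .$$
The constant $c$ is absolute; one may take $c=2.1\cdot10^5$.

*Proof.* We use the model (13). Its horizon is $L=15000\,rN$, and $r\le14(1+m/p)$.

*Step 1: behavior near plant data.* Suppose that the stored outputs are sufficiently close to those of a plant trajectory. Then $D(0)\le\varepsilon$ at all the times used to compute $g$. At these times the scores, levels and markers vanish, and $\gamma=1$, $v=y$, $\tilde u=u$. Also $d\le\varepsilon_0$, so $\beta=1$. Thus $g$ coincides with the smooth model of Theorem 1 on a uniform neighborhood of the plant data. In particular, it is exact.

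Let $\mathcal O$ be the set of states, formed from data sequences, whose outputs are at distance less than $\varepsilon_2$ from those of a plant trajectory with the stored inputs. It is relatively open. By Theorem 1, for small $\varepsilon_2$ a solution that enters $\mathcal O$ stays in the neighborhood above and approaches that trajectory at a uniform exponential rate.

*Step 2: every solution enters $\mathcal O$ within a uniform time.* Since $g$ sees only projected inputs, we may take the inputs in $U$. After $L$ steps, all stored outputs lie in $[-B,B]^p$.

If the claim fails, a diagonal argument gives a bi-infinite data sequence that satisfies (13) and never meets $\mathcal O$. The set $\Omega$ of such sequences is compact and shift-invariant. Both $v_k$ and $v_k^*$ are continuous on $\Omega$. By Lemma 5, every limit of forward shifts of an element of $\Omega$ belongs to
$$\Omega_0=\{\omega\in\Omega:\ v_k=v_k^*\text{ for all }k\}.$$
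So $\Omega_0$ is nonempty, compact and shift-invariant.

Choose an element of $\Omega_0$ that minimizes $\sigma^1_0$, with value $\sigma_*$. Then $\sigma^1_k\ge\sigma_*$ for all $k$, and (12) gives $a_k=\sigma_*/2$ on $[1,10\ell+1]$. Because $v=v^*$, this level fits exactly on that interval. Hence
$$\sigma_*\le\sigma^1_{10\ell+1}\le\sigma_*/2,$$
and so $\sigma_*=\sigma^1_{10\ell+1}=0$. Repeating the argument gives $a_k=0$ for all $k\ge1$. Then $y$ is eventually a plant output for $u$, and the solution meets $\mathcal O$. This is a contradiction.

*Step 3: incremental estimates.* Consider the Jacobians of the update of the stored outputs, taken with respect to those outputs along a plant trajectory. Differentiating the estimate of Theorem 1 shows that their products decay exponentially, uniformly over trajectories. Such decay persists, with other constants, under any sufficiently small uniform perturbation of the factors.

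Take two solutions with the same input. By Steps 1 and 2 and by (2), after a uniform time both remain in any prescribed neighborhood of one plant trajectory. By the mean value theorem, their difference then obeys a linear recursion whose matrices are a small perturbation of the Jacobians above. Before that time it grows by at most a fixed factor, since $g$ is globally Lipschitz. Thus $\|s_k-\hat s_k\|\le C\lambda^k\|s_0-\hat s_0\|$ for some $\lambda<1$ and all initial states.

Suppose next that $\hat s$ satisfies the state equation of the model up to an error $\Delta$ per step. Insert the errors one at a time and sum the resulting geometric series. This gives
$$\|s_k-\hat s_k\|\le C\lambda^k\|s_0-\hat s_0\|+C\Delta. \tag{14}$$
A change of input produces errors with $\Delta\le C\sup_j\|u_j-\hat u_j\|$. Hence the model is exponentially δISS. ∎

To pass to networks we use Theorem 3 of Hornik (1991). For a bounded, nonconstant $C^1$ activation, networks with one hidden layer approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets.

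**Theorem 3.** Under Assumptions 1 and 2, let $L$ be the horizon of Theorem 2. There are $C$ and $\lambda<1$ such that, for every $\Delta>0$, some exponentially δISS NNARX with horizon $L$ and two hidden $\tanh$ layers satisfies
$$\|\hat y_k-y_k\|\le\Delta+C\lambda^k\|\hat s_0-s_0\|,\qquad k\ge0.$$
Here $y$ is the output of any plant trajectory and $s_0$ is formed from its data. The network has output $\hat y$, receives the same input, and starts from any state $\hat s_0$.

*Proof.* Since $g$ clips each coordinate, $g=G\circ\tanh$ for a Lipschitz function $G$, with $\tanh$ applied coordinatewise. By Step 1, the derivatives of $G$ in the output coordinates are continuous near the compact set of arguments in the closed unit cube that correspond to plant data.

Mollify $G$ and apply Hornik's theorem on the cube. For any $\Delta'>0$ this gives a globally Lipschitz network $\hat g$ with two hidden layers that is within $\Delta'$ of $g$ everywhere. Its derivatives in the outputs are also within $\Delta'$ of those of $g$ on a fixed neighborhood of the plant data.

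For small $\Delta'$, the error bound follows from (14) and exactness. By (14) and Steps 1 and 2, after a uniform time all solutions of the network with a given input stay close to one plant trajectory. There its Jacobians are close to those of $g$. Step 3 therefore applies to $\hat g$. ∎

### 3.7 Summary

Under Assumptions 1 and 2, local stability requires no lags beyond the observability horizon $N$. Global δISS requires at most a factor $c(1+m/p)$ more. The settling time and conditioning of the plant affect the gains of the model and the constants in Definition 2, which we have not estimated, but they do not affect its horizon.

For bounded $m/p$, and in particular for SISO plants, the order $N$ is optimal. Indeed, take a stable observable linear plant of order $N$ with scalar output and with $0$ in the interior of $X$. Under zero input, its first $N$ outputs fill a neighborhood of the origin of $\mathbb R^N$. No model with fewer than $N$ lags is then exact.

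## 4. Examples

The first example shows that Theorem 1 cannot be made global with the same horizon.

**Proposition 1.** There is a plant satisfying Assumptions 1 and 2 with $N=2$ for which no continuous exact model with horizon $2$ is δISS.

*Proof.* Take $X=[0,3]$, $U=\{0\}$, $F(x,u)=x/2$ and $h(x)=12x^3-56x^2+63x$. Then
$$8h(x/2)-h(x)=7x(27-8x),\qquad h(x)-h(x/2)=\tfrac{21}2\,x(x-1)(x-3).$$
The divided differences of these two polynomials at $x,x'$, read as derivatives when $x=x'$, vanish together only if $x+x'=27/8$ and $xx'=57/64$. In that case $(3-x)(3-x')=-15/64<0$, so one point lies outside $X$. Assumption 2 follows.

The initial states $3$ and $1$ produce the outputs $9,\,9,\,333/16$ and $19,\,19,\,199/16$. An exact model must have $g(9,9)>9$ and $g(19,19)<19$. If $g$ is continuous, it has an equilibrium with output in $(9,19)$, in addition to the one at $0$. This excludes δISS. ∎

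The second example shows that Theorem 3 fails if δISS is replaced by the weight condition of Bonassi et al. (2021).

**Proposition 2.** For $0<\rho_0<1$, consider the plant
$$x_{k+1}=\begin{bmatrix}\rho_0&1\\0&\rho_0\end{bmatrix}x_k+\begin{bmatrix}0\\1\end{bmatrix}u_k,\qquad y_k=[1\ \ 0]\,x_k,\qquad U=[-1,1].$$
It satisfies Assumptions 1 and 2 with $N=2$ on a sufficiently large ball of a suitable norm. If $L<1/(1-\rho_0)$, the worst-case one-step error of the NNARXs with horizon $L$ that satisfy the weight condition is bounded away from zero, whatever their width and depth.

*Proof.* The state matrix is Schur and the pair is observable, which gives the first claim. Under zero input, both $0$ and $y_k=\alpha k\rho_0^k$ are plant outputs for a small $\alpha>0$. If $L<1/(1-\rho_0)$, then $0=y_0<y_1<\dots<y_L$.

The weight condition makes the Lipschitz constant of $g$ in the state smaller than $1/\sqrt L$. Its predictions from the windows $(y_0,\dots,y_{L-1})$ and $(0,\dots,0)$ therefore differ by at most $y_{L-1}$. One of them has error at least $(y_L-y_{L-1})/2$. ∎

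## 5. Conclusion

We have shown that a smooth plant on compact convex sets, contracting in a fixed norm and uniformly observable from $N$ samples, has an exact and globally exponentially δISS NARX model with $O((1+m/p)N)$ lags. With the same horizon, δISS NNARXs simulate the plant to any accuracy for all time. For these plants, a particular stability certificate may force the horizon to grow with the settling time, but δISS itself does not.

The construction is not intended as a training method. It remains open whether the factor $1+m/p$ is necessary, how small the absolute constant can be, and whether the result extends to plants that contract only in a state-dependent metric.
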